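\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{cond}[thm]{Condition}
\numberwithin{equation}{section}

\begin{document}

\title[Sums and maxima of max-infinitely divisible sequences]
{On joint limit laws for partial sums and maxima of ergodic max-infinitely divisible sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the partial sums and maxima of a nonnegative, stationary and ergodic max-infinitely divisible sequence which either has an atom at zero or is max-stable with Fr\'echet marginals. No mixing or moment condition is imposed. We determine all normalizations under which the centered sums are tight, and under each of them we approximate the joint law of sums and maxima by an explicit infinitely divisible law. This gives necessary and sufficient conditions for convergence of the sums, for their asymptotic normality, and for their asymptotic independence of the maxima. The subsequential limit laws of sums in this class are exactly the infinitely divisible laws without negative jumps. In the max-stable case with index $\alpha\in(1,2)$, the joint process normalized by $n^{1/\alpha}$ converges in the weak $M_1$ topology if and only if one moment of the spectral tail process is finite. For Brown--Resnick sequences with variogram $c\log(1+|k|)+O(1)$, $0<c<8$, the standardized number of exceedances of a fixed level has a normal limit with variance $1/2$.
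\end{abstract}

\maketitle

\section{Introduction}

Let $(X_k)$ be a strictly stationary sequence, and put $S_n=X_1+\dots+X_n$ and $M_n=\max_{1\le k\le n}X_k$. For independent variables the limit theory of $S_n$ is complete. Every limit law is infinitely divisible, and convergence is decided by the accompanying infinitely divisible laws. The corresponding theory for the pair $(S_n,M_n)$ is due to Chow and Teugels~\cite{CT}.

For dependent sequences the general results rest on mixing. Anderson and Turkman~\cite{AT} and Hsing~\cite{Hs} studied strongly mixing sequences, for which an asymptotically normal sum is asymptotically independent of the maximum. For regularly varying sequences with index $\alpha\in(0,2)$, Krizmani\'c~\cite{Kr}, building on Basrak et al.~\cite{BKS}, obtained weak $M_1$ convergence of the joint process to an $\alpha$--stable L\'evy process and an extremal process. He assumes mixing, anticlustering and clusters of one sign. For $\alpha\ge1$ he also assumes a condition on small values and moment conditions on the clusters. Matsui et al.~\cite{MMW} computed the joint limit of $(S_n,M_n)$ under other mixing and anticlustering conditions. With long memory, joint limits are known for particular models, see Bai and Tang~\cite{BT}.

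The moving maxima and ARMAX processes that serve as examples in~\cite{Kr} are max-infinitely divisible. So are all max-stable processes, all nondecreasing functions of them, and coverage indicators of Boolean models. Central limit theorems for such processes are known when the dependence is summable in a suitable sense, see Newman~\cite{Ne} and Koch et al.~\cite{KDR}. Pilipauskait\.e and Surgailis~\cite{PiSu} obtained non-central limits for functions of random grain models with heavy-tailed grains.

Here we solve the general limit problem for nonnegative ergodic max-infinitely divisible sequences, under one restriction on the lower tail: the sequence has an atom at zero, or it is max-stable with Fr\'echet marginals. The first alternative allows an arbitrary upper tail, and covers exceedance counts and losses above a threshold. The second allows any index $\alpha>0$.

Such a sequence is the pointwise maximum of a Poisson family of shocks. Our main result, Theorem~\ref{t:main}, says that $S_n$ behaves like the sum over all shocks of the expected amount that each one adds to $S_n$, plus an independent Gaussian term. This holds jointly with the maxima, for finite-dimensional distributions, and under every normalization for which the centered sums are tight. Corollary~\ref{c:main} derives from it the convergence criteria known from the independent case, and Hsing's theorem without mixing. Theorem~\ref{t:func} treats ergodic max-stable sequences with $\alpha\in(1,2)$. There the cluster moment condition of~\cite{Kr} turns out to be necessary for the functional limit theorem, and sufficient on its own.

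Replacing a sum by its first order projection is a familiar device for moving averages, see Ho and Hsing~\cite{HH} and Surgailis~\cite{Su}. It is also used in~\cite{PiSu}. Under ergodicity alone the remainder need not be small. We show that it is asymptotically Gaussian, using the martingale representation of Poisson functionals (Wu~\cite{Wu}) and the idea behind second order Poincar\'e inequalities (Chatterjee~\cite{Ch}, Last et al.~\cite{LPS}). The estimate that replaces mixing is Lemma~\ref{l:thin}.

Section~\ref{s:prel} collects the facts we need about max-infinite divisibility, Poisson functionals and the weak $M_1$ topology. The limit theorems are proved in Section~\ref{s:main}. Section~\ref{s:ex} applies them to moving maxima, Brown--Resnick sequences and random coverings, and shows that the restriction on the lower tail cannot be dropped.

\section{Preliminaries}\label{s:prel}

\subsection{Max-infinite divisibility}

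A sequence $(X_k)_{k\in\mathbb Z}$ is \emph{max-infinitely divisible} if, for every $m$, it has the law of the coordinatewise maximum of $m$ i.i.d.\ sequences. Suppose that it is also strictly stationary and that the essential infimum of $X_0$ is $0$. Then it has the representation
\begin{equation}\label{e:rep}
X_k=\sup_{\phi\in\Pi}\phi(k),\qquad k\in\mathbb Z\qquad(\sup\emptyset=0),
\end{equation}
where $\Pi$ is a Poisson process on $[0,\infty)^{\mathbb Z}\setminus\{0\}$ with a $\sigma$--finite shift-invariant intensity $\nu$ (Gin\'e et al.~\cite{GHV}). We call the points of $\Pi$ \emph{shocks}. For $u>0$ put
$$\lambda(u)=\nu(\phi(0)>u)<\infty,\qquad F(u)=\PP(X_0\le u)=e^{-\lambda(u)},$$
and $r_k(u)=\nu(\phi(0)>u,\ \phi(k)>u)$. By Kabluchko and Schlather~\cite{KS}, Theorems 1.1 and 1.2, the sequence is mixing in the sense of ergodic theory if and only if $r_k(u)\to0$ for all $u>0$, and it is ergodic if and only if
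\begin{equation}\label{e:erg}
\frac1n\sum_{k=1}^n r_k(u)\to0\qquad\text{for all }u>0.
\end{equation}

\begin{cond}\label{c:stand}
The sequence $(X_k)$ is nonnegative, strictly stationary, ergodic and max-infinitely divisible, and one of the following holds:
\begin{itemize}
\item[(a)] $0<\PP(X_0=0)<1$;
\item[(b)] $(X_k)$ is max-stable and $\lambda(u)=u^{-\alpha}$ for some $\alpha>0$.
\end{itemize}
\end{cond}

In case (b) the measure $\nu$ is homogeneous: $\nu(cA)=c^{-\alpha}\nu(A)$ for $c>0$. The \emph{spectral tail process} $\Theta$ has the law of $\phi/\phi(0)$ under $\nu$ restricted to $\{\phi(0)>1\}$. For measurable $g\ge0$ and every $k$,
\begin{equation}\label{e:palm}
\int g(\phi(k+\cdot))1_{\{\phi(k)>0\}}\rmd\nu=\E\int_0^\infty g(y\Theta)\,\alpha y^{-\alpha-1}\rmd y.
\end{equation}

\subsection{Poisson functionals}

Let $Y$ be a square integrable functional of a Poisson process with intensity $\mu$, and let $D_\chi Y$ be the change in $Y$ when a point $\chi$ is added. The Poincar\'e inequality (Last and Penrose~\cite{LP}, Theorem 18.7) states that
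\begin{equation}\label{e:poin}
\Var Y\le\int\E|D_\chi Y|^2\,\mu(\mathrm d\chi).
\end{equation}
Square integrable functionals $Y_1,\dots,Y_n$ that are all nondecreasing, or all nonincreasing, are associated (\cite{LP}, Theorem 20.4). Theorem 2 of Newman and Wright~\cite{NW}, applied to $(Y_k)$ and $(-Y_k)$, then gives
\begin{equation}\label{e:nw}
\E\max_{m\le n}\Big(\sum_{k=1}^m(Y_k-\E Y_k)\Big)^2\le2\Var\sum_{k=1}^nY_k.
\end{equation}
We also use the Mecke formula (\cite{LP}, Theorem 4.1). For a set $G$ of shocks, $\Pi_G$ is the restriction of $\Pi$ to $G$, $X_k^G$ is the supremum in (\ref{e:rep}) over $\Pi_G$, and $S_m^G=X_1^G+\dots+X_m^G$.

\subsection{The weak $M_1$ topology}

The weak $M_1$ topology on $D([0,1],\mathbb R^2)$ is the product of the Skorohod $M_1$ topologies on the two coordinates. We need three facts from Whitt~\cite{Wh}, Chapter 12. Its metric is dominated by the uniform metric. Convergence is preserved when one adds functions that converge uniformly to a continuous limit. Monotone functions converge in $M_1$ if they converge on a dense set containing $0$ and $1$. By the last fact and the Skorohod representation, processes with nondecreasing coordinates converge in distribution to such a process as soon as their finite-dimensional distributions do.

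\section{Joint convergence of sums and maxima}\label{s:main}

Condition~\ref{c:stand} is assumed throughout this section. The index $k$ runs over $1,\dots,n$ unless another range is given, and $C$ denotes constants that do not depend on $n$. In Sections~\ref{ss:resp} and~\ref{ss:main} the index $n$ may run along any subsequence.

\subsection{The response functional}\label{ss:resp}

Put $\psi(y)=\int_0^yF(u)\rmd u=\E(y-X_0)_+$ and
$$R_n(\phi)=\sum_{k=1}^n\psi(\phi(k)),\qquad Q_n(\phi)=\sum_{k=1}^n\int_0^{\phi(k)}F(u)^{1/8}\rmd u.$$
The \emph{response} $R_n(\phi)$ is the expected increase of $S_n$ when the shock $\phi$ is added. The auxiliary functional $Q_n$ will bound higher moments of this increase. We have
\begin{equation}\label{e:QR}
R_n\le Q_n,\qquad\nu(Q_n>x)\le C\nu(R_n>x/C)\quad\text{for all }x>0.
\end{equation}
Indeed, in case (a) $Q_n\le R_n/\PP(X_0=0)$. In case (b) $Q_n(\phi)=8^{-1/\alpha}R_n(8^{1/\alpha}\phi)$, and homogeneity applies.

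Let $I_n(A)=\int(R_n/A)^2\wedge1\rmd\nu$. This is finite because $\lambda F$ is bounded. It is continuous in $A$ and tends to $0$ as $A\to\infty$. For normalizing constants $A_n>0$ we consider the conditions
\begin{gather}
\sup_nI_n(A_n)<\infty,\label{e:B}\\
\lim_{K\to\infty}\limsup_{n\to\infty}\nu(R_n>KA_n)=0.\label{e:T}
\end{gather}
By (\ref{e:QR}), each of them implies the same condition for $Q_n$.

To handle all finite-dimensional distributions at once we use real \emph{weights} $w_{n,k}$ with $\sup_{n,k}|w_{n,k}|<\infty$, and \emph{levels} $u_{n,k}\in[0,\infty]$. The levels are always required to satisfy $\inf_n\PP(M_n\le u_n)>0$, where $u_n=\min_ku_{n,k}$. Put
$$\rho_n(\phi)=\frac1{A_n}\sum_kw_{n,k}\psi(\phi(k)),\qquad\mathcal D_n=\{\phi:\phi(k)>u_{n,k}\text{ for some }k\}.$$
For a fixed $\epsilon\in(0,1]$ we split the shocks into
$$B=B_n=\{Q_n>\epsilon A_n\}\cup\mathcal D_n\qquad\text{and its complement }G=G_n.$$
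Finally, let $\beta_k(u)=\nu(B\cap\{\phi(k)>u\})$ and $F_k(u)=\PP(X_k^G\le u)=F(u)e^{\beta_k(u)}$.

\begin{lem}\label{l:thin}
Assume (\ref{e:B}). Then $\sup_n\nu(B_n)<\infty$, and as $n\to\infty$,
$$\delta_n:=\sup_{k,u}F(u)^{1/8}\beta_k(u)\to0,\qquad
\eta_n:=\sup_{k,u}F(u)^{1/8}\int_{\{\phi(k)>u\}}\Big(\frac{Q_n}{A_n}\wedge1\Big)\rmd\nu\to0.$$
\end{lem}

\begin{proof}
For an integer interval $J$ let $B(J)$ be the set of $\phi$ with
$$\sum_{j\in J}\int_0^{\phi(j)}F^{1/8}\rmd u>\epsilon A_n\qquad\text{or}\qquad\max_{j\in J}\phi(j)>u_n.$$
These sets increase with $J$, and $B_n\subset B([1,n])$. The set $B'=B([1-n,2n])$ satisfies
$$\nu(B')\le3\nu(Q_n>\epsilon A_n/3)-3\log\PP(M_n\le u_n)\le C.$$
Fix $u>0$. For $k,l\in[1,n]$, a shift by $l-k$ shows that $\beta_k(u)\le\nu(B'\cap\{\phi(l)>u\})$. Averaging over $l$, and using the Cauchy--Schwarz inequality and (\ref{e:erg}), we get
$$\max_k\beta_k(u)\le\frac{\nu(B')^{1/2}}{n}\Big(\sum_{l,l'=1}^nr_{l-l'}(u)\Big)^{1/2}\to0.$$
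By monotonicity this is uniform in $u\ge u_0$, for each $u_0>0$. Now let $u<u_0$. If $\lambda(0+)=\infty$, use $F(u)^{1/8}\beta_k(u)\le CF(u_0)^{1/8}$. If $\lambda(0+)<\infty$, use $\beta_k(u)\le\beta_k(u_0)+\lambda(0+)-\lambda(u_0)$. Letting $u_0\to0$ gives $\delta_n\to0$.

Since $\lambda e^{-\lambda/8}\le3$, we have $\eta_n\le3\epsilon+\delta_n$. As $\eta_n$ does not depend on $\epsilon$, it tends to $0$.
\end{proof}

Because $\beta_k\le\nu(B)\le C$, under (\ref{e:B}) we have
\begin{equation}\label{e:Fk}
F\le F_k\le CF,\qquad F_k-F\le C\delta_nF^{7/8}.
\end{equation}
In particular $F_k\le2F^{7/8}$ for large $n$. Adding a shock $\chi$ increases $X_k$ by at most $\int_0^{\chi(k)}1_{\{X_k^G\le u\}}\rmd u$. Hence (\ref{e:poin}) and Minkowski's inequality give, for large $n$,
\begin{equation}\label{e:var}
\Var(S_n\mid\Pi_B)\le2\int_GQ_n^2\rmd\nu,\qquad\Var S_n^G\le2\int_GQ_n^2\rmd\nu.
\end{equation}

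The next lemma shows that the shocks in $B$ contribute additively.

\begin{lem}\label{l:big}
Assume (\ref{e:B}) and (\ref{e:T}). Then, in probability,
\begin{gather*}
\frac1{A_n}\sum_kw_{n,k}(X_k-X_k^G)-\int_B\rho_n\rmd\Pi\to0,\\
\frac1{A_n}\max_{m\le n}\Big|S_m-S_m^G-\int_BR_m\rmd\Pi\Big|\to0.
\end{gather*}
\end{lem}

\begin{proof}
Write $Y_k=X_k-X_k^G=\int_0^{X_k^B}1_{\{X_k^G\le u\}}\rmd u$ and condition on $\Pi_B$. By (\ref{e:Fk}), adding $\chi\in G$ changes $\sum_kw_{n,k}Y_k$ by an amount whose $L^2$ norm is at most
$$C\sum_k\int_0^{X_k^B\wedge\chi(k)}F^{1/2}\rmd u\le CQ_n(\chi).$$
We use each of these two bounds once in (\ref{e:poin}). Since $Q_n\le A_n$ on $G$,
\begin{align*}
\Var\Big(\sum_kw_{n,k}Y_k\,\Big|\,\Pi_B\Big)&\le C\sum_k\int_0^{X_k^B}F(u)^{1/2}\int_{G\cap\{\chi(k)>u\}}Q_n(\chi)\,\nu(\mathrm d\chi)\rmd u\\
&\le C\eta_nA_n\int_BQ_n\rmd\Pi.
\end{align*}
The last integral is $O_P(A_n)$ by (\ref{e:T}) and the boundedness of $\nu(B)$. So the conditional variance is $o_P(A_n^2)$. The $Y_k$ are nonincreasing in $\Pi_G$, so (\ref{e:nw}) applies. In both assertions we may therefore replace $Y_k$ by $\E(Y_k\mid\Pi_B)$.

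Let $N_k(u)=\Pi(B\cap\{\phi(k)>u\})$. Then
$$\E(Y_k\mid\Pi_B)=\int_0^\infty Fe^{\beta_k}1_{\{N_k\ge1\}}\rmd u,\qquad\int_B\psi(\phi(k))\rmd\Pi=\int_0^\infty FN_k\rmd u.$$
The sum over $k$ of the absolute differences is at most
$$\sum_{\phi\in\Pi_B}\sum_k\int_0^{\phi(k)}F\,\big[(e^{\beta_k}-1)+(N_k-1)\big]\rmd u.$$
Restrict the outer sum to shocks with $Q_n\le KA_n$. This changes it with probability at most $\nu(Q_n>KA_n)$. By the Mecke formula the restricted sum has mean
$$\int_{B\cap\{Q_n\le KA_n\}}\sum_k\int_0^{\phi(k)}F\,(e^{\beta_k}-1+\beta_k)\rmd u\rmd\nu\le C\delta_nKA_n.$$
Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

The shocks in $G$ need not contribute additively. Their interaction, however, only adds a Gaussian term.

\begin{lem}\label{l:small}
Assume (\ref{e:B}), take $G=\{Q_n\le A_n\}$, and put
\begin{equation}\label{e:gamma}
T=\frac1{A_n}\sum_kw_{n,k}(X_k^G-\E X_k^G),\qquad\gamma_n=\Var T-\int_G\rho_n^2\rmd\nu.
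\end{equation}
Then
$$\E e^{iT}=\exp\Big\{-\frac{\gamma_n}2+\int_G(e^{i\rho_n}-1-i\rho_n)\rmd\nu\Big\}+o(1).$$
Moreover $\liminf\gamma_n\ge0$ and $\gamma_n\le\Var T\le CI_n(A_n)$. Finally, $\gamma_n\to0$ if
\begin{equation}\label{e:nog}
\lim_{\epsilon\to0}\limsup_{n\to\infty}\int\Big(\frac{R_n}{A_n}\wedge\epsilon\Big)^2\rmd\nu=0.
\end{equation}
\end{lem}

\begin{proof}
Put $q=Q_n/A_n$ and
$$p(\phi,\chi)=\frac1{A_n}\sum_k\int_0^{\phi(k)\wedge\chi(k)}F^{1/4}\rmd u\le q(\phi)\wedge q(\chi).$$
By (\ref{e:QR}), and by Fubini's theorem and the definition of $\eta_n$,
\begin{equation}\label{e:key}
\int_Gq^2\rmd\nu\le CI_n(A_n),\qquad\int_Gq(\phi)p(\phi,\chi)\,\nu(\mathrm d\phi)\le\eta_nq(\chi).
\end{equation}

Attach independent uniform marks in $[0,1]$ to the points of $\Pi_G$. Let $X_k^t$ be the supremum of $\phi(k)$ over the shocks with mark at most $t$, and put
$$\xi_k^t(u)=1_{\{X_k^t\le u\}}F_k(u)^{1-t}.$$
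The variables $X_k^G$ are bounded. Given the shocks with mark at most $t$, the conditional mean of $X_k^G$ is $\int_0^\infty(1-\xi_k^t(u))\rmd u$. Let $T_t$ be the conditional mean of $T$. For fixed $u$, the process $\xi_k^t(u)$ grows exponentially at rate $\nu(G\cap\{\phi(k)>u\})$ until the first shock with $\phi(k)>u$ arrives, and then drops to $0$. Integrating over $u$, we see that $T_t$ is a martingale of integrable variation. It is the compensated sum of the jumps
$$H_t(\phi)=\frac1{A_n}\sum_kw_{n,k}\int_0^{\phi(k)}\xi_k^{t-}(u)\rmd u.$$
In particular
\begin{equation}\label{e:iso}
\Var T=\int_0^1\!\int_G\E H_t^2\rmd\nu\rmd t.
\end{equation}

Let $f(x)=e^{ix}-1-ix$ and $J_t=\int_Gf(H_t)\rmd\nu$. The change of variables formula gives $\E e^{iT_t}=1+\int_0^t\E[e^{iT_s}J_s]\rmd s$. Thus $t\mapsto\E e^{iT_t}$ solves a linear differential equation with coefficient $\E J_t$ and a forcing term bounded by $\E|J_t-\E J_t|$. As $\operatorname{Re}J_t\le0$,
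\begin{equation}\label{e:ode}
\Big|\E e^{iT}-\exp\int_0^1\E J_t\rmd t\Big|\le\int_0^1\E|J_t-\E J_t|\rmd t.
\end{equation}

We have $\|\xi_k^t(u)\|_4\le F_k(u)^{1/4}\le CF(u)^{1/4}$. Let $\bar H_t$ be $H_t$ with $|w_{n,k}|$ in place of $w_{n,k}$. Minkowski's inequality gives
$$\|\bar H_t(\phi)\|_4\le Cq(\phi),\qquad\|D_\chi H_t(\phi)\|_4\le Cp(\phi,\chi).$$
In particular $J_t$ is square integrable. Both before and after $\chi$ is added, $|H_t(\phi)|$ is at most the original value of $\bar H_t(\phi)$. Since $|f'(x)|\le|x|$, it follows from (\ref{e:key}) that $\|D_\chi J_t\|_2\le C\eta_nq(\chi)$. By (\ref{e:poin}), $\Var J_t\le C\eta_n^2$ uniformly in $t$. So the right-hand side of (\ref{e:ode}) tends to $0$.

It remains to compute $\E J_t$. Since $\E\xi_k^t=F_k$, relation (\ref{e:Fk}) gives $|\E H_t-\rho_n|\le C\delta_nq$. By (\ref{e:poin}) and (\ref{e:key}),
$$\Var H_t(\phi)\le C\int_Gp(\phi,\chi)^2\,\nu(\mathrm d\chi)\le C\eta_nq(\phi).$$
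As $q\le1$ on $G$, there are numbers $\zeta_n\to0$ such that
\begin{equation}\label{e:Hrho}
\|H_t(\phi)-\rho_n(\phi)\|_2\le C(q(\phi)\wedge\zeta_n),\qquad\phi\in G,\ t\in[0,1].
\end{equation}
The function $g(x)=f(x)+x^2/2$ satisfies $|g'(x)|\le x^2/2$. Therefore $|\E g(H_t)-g(\rho_n)|\le C\zeta_nq^2$. Together with (\ref{e:iso}) this yields
$$\int_0^1\E J_t\rmd t=-\frac12\Var T+\int_Gg(\rho_n)\rmd\nu+o(1),$$
which proves the first assertion.

The bound on $\Var T$ follows from (\ref{e:iso}) and (\ref{e:key}). Next, $\E H_t^2\ge(\E H_t)^2\ge\rho_n^2-C\delta_nq^2$, so $\liminf\gamma_n\ge0$. Finally, by (\ref{e:iso}) and (\ref{e:Hrho}),
$$|\gamma_n|\le C\int_Gq\,(q\wedge\zeta_n)\rmd\nu\le C\int(q\wedge\epsilon)^2\rmd\nu+C\zeta_n\nu(q>\epsilon)$$
for every $\epsilon>0$, with $C$ independent of $\epsilon$. The last assertion now follows from (\ref{e:QR}).
\end{proof}

\subsection{Main theorem}\label{ss:main}

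Following Chow and Teugels~\cite{CT}, we describe a joint law by a characteristic function in the sums and a distribution function in the maxima.

\begin{thm}\label{t:main}
Suppose that Condition~\ref{c:stand} holds, and let $A_n>0$.
\begin{itemize}
\item[(i)] There are constants $c_n$ such that $(S_n-c_n)/A_n$ is tight if and only if (\ref{e:B}) and (\ref{e:T}) hold.
\item[(ii)] In that case, let $G=\{Q_n\le A_n\}$ and let $\gamma_n$ be given by (\ref{e:gamma}). For all weights and levels as in Section~\ref{ss:resp},
\begin{multline}\label{e:main}
\E\Big[\exp\Big\{\frac i{A_n}\sum_{k=1}^nw_{n,k}(X_k-\E X_k^G)\Big\}1_{\{X_k\le u_{n,k},\ 1\le k\le n\}}\Big]\\
=\exp\Big\{-\frac{\gamma_n}2+\int\big(e^{i\rho_n}1_{\mathcal D_n^c}-1-i\rho_n1_G\big)\rmd\nu\Big\}+o(1).
\end{multline}
\end{itemize}
\end{thm}

\begin{proof}
Assume (\ref{e:B}) and (\ref{e:T}), and write $Z_n=A_n^{-1}\sum_kw_{n,k}(X_k-\E X_k^G)$. Lemma~\ref{l:big}, with $\epsilon=1$ and infinite levels, gives
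$$Z_n=T+\int_{G^c}\rho_n\rmd\Pi+o_P(1).$$
The first two terms are independent and tight. This proves sufficiency in (i). By Lemma~\ref{l:small} it also proves (\ref{e:main}) for infinite levels.

For general levels apply Lemma~\ref{l:big} with $B=G^c\cup\mathcal D_n$. It shows that
$$Z_n=Z_n'+\int_{\mathcal D_n}\rho_n\rmd\Pi+o_P(1),$$
where $Z_n'$ depends only on the shocks outside $\mathcal D_n$. The event in (\ref{e:main}) is $\{\Pi(\mathcal D_n)=0\}$. Hence the left-hand side of (\ref{e:main}) is $e^{-\nu(\mathcal D_n)}\E e^{iZ_n'}+o(1)$, while
$$\E e^{iZ_n}=\E e^{iZ_n'}\exp\Big\{\int_{\mathcal D_n}(e^{i\rho_n}-1)\rmd\nu\Big\}+o(1).$$
Since $\nu(\mathcal D_n)$ is bounded,
\begin{equation}\label{e:factor}
\E\big[e^{iZ_n}1_{\{\Pi(\mathcal D_n)=0\}}\big]=\E e^{iZ_n}\exp\Big\{-\int_{\mathcal D_n}e^{i\rho_n}\rmd\nu\Big\}+o(1).
\end{equation}
This proves (ii).

Now suppose that $(S_n-c_n)/A_n$ is tight but (\ref{e:B}) or (\ref{e:T}) fails. Then there are $\eta>0$ and $K_n\to\infty$ such that $I_n(K_nA_n)\ge\eta$ along a subsequence. Along it choose $A_n'\ge K_nA_n$ with $I_n(A_n')=\eta$. The constants $A_n'$ satisfy (\ref{e:B}), and
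\begin{equation}\label{e:deg}
(S_n-c_n)/A_n'\to0\quad\text{in probability}.
\end{equation}

Suppose first that $A_n'$ satisfies (\ref{e:T}). By (ii) and (\ref{e:deg}), $\int(1-\cos(zR_n/A_n'))\rmd\nu\to0$ for every $z$. For $z\in[0,1]$ these integrals are at most $2\eta$. Integrating over $z\in[0,1]$ and using $1-x^{-1}\sin x\ge(x^2\wedge1)/7$, we get $I_n(A_n')\to0$. This is a contradiction.

Suppose next that (\ref{e:T}) fails for $A_n'$. Along a further subsequence there are $K_n'\to\infty$ such that $\nu(R_n>K_n'A_n')$ is bounded away from $0$. Take $B=\{Q_n>A_n'\}$ and let $G$ be its complement. Since $F_k\ge F$,
$$\E(S_n\mid\Pi_B)\ge\E S_n^G+\sup_{\phi\in\Pi_B}R_n(\phi),$$
with equality when $\Pi(B)=0$. Both the event $\{\Pi(B)=0\}$ and the event that the supremum exceeds $K_n'A_n'$ have probability bounded away from $0$. By (\ref{e:var}), $\Var(S_n\mid\Pi_B)\le C(A_n')^2$. So $S_n$ puts mass bounded away from $0$ on each of two half-lines that are at least $K_n'A_n'/2$ apart. This contradicts (\ref{e:deg}).
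\end{proof}

\begin{rem}
Weights and levels that are step functions of $k/n$ give the finite-dimensional distributions of $(S_{\floor{nt}},M_{\floor{nt}})$, $t\in[0,1]$. Every term in (\ref{e:main}) is explicit in $\nu$, because
$$\Cov(X_k^G,X_l^G)=\iint F_k(u)F_l(v)\big(e^{\nu(G\cap\{\phi(k)>u,\,\phi(l)>v\})}-1\big)\rmd u\rmd v.$$
The term $\gamma_n$ cannot be omitted. For i.i.d.\ indicators with $\PP(X_0=0)=e^{-\lambda}$, unit weights and $A_n=\sqrt n$, it equals $e^{-2\lambda}(e^\lambda-1-\lambda)>0$.
\end{rem}

\begin{cor}\label{c:main}
Suppose that Condition~\ref{c:stand} holds, and let $\gamma_n$ correspond to unit weights.
\begin{itemize}
\item[(i)] The sequence $(S_n-c_n)/A_n$ converges in distribution for some $c_n$ if and only if (\ref{e:B}) holds and there are $s^2\ge0$ and a L\'evy measure $\Lambda$ on $(0,\infty)$ such that
$$\nu(R_n>xA_n)\to\Lambda(x,\infty),\qquad\gamma_n+I_n(A_n)\to s^2+\int(y^2\wedge1)\,\Lambda(\mathrm dy),$$
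the first relation at every $x>0$ with $\Lambda(\{x\})=0$. The limit is infinitely divisible, with Gaussian variance $s^2$ and L\'evy measure $\Lambda$.
\item[(ii)] The sums $S_n$ have a nondegenerate normal limit under some centering and normalization if and only if there are $A_n$ such that $I_n(A_n)$ is bounded away from $0$ and $\infty$, and $\nu(R_n>xA_n)\to0$ for all $x>0$.
\item[(iii)] Let $(S_n-c_n)/A_n$ be tight and $\inf_n\PP(M_n\le u_n)>0$. Then
$$\E\big[e^{izS_n/A_n}1_{\{M_n\le u_n\}}\big]-\E e^{izS_n/A_n}\,\PP(M_n\le u_n)\to0\quad\text{for all }z\in\mathbb R$$
if and only if $\nu(R_n>xA_n,\ \max_k\phi(k)>u_n)\to0$ for all $x>0$. This is always the case when $(S_n-c_n)/A_n$ has a normal limit.
\end{itemize}
\end{cor}

\begin{proof}
(i) Each side of the equivalence implies (\ref{e:B}) and (\ref{e:T}). Take weights equal to $z$ and infinite levels. Up to a shift and an error $o(1)$, the right-hand side of (\ref{e:main}) is the characteristic function of an infinitely divisible law. Its Gaussian variance is $\gamma_n\vee0$, and its L\'evy measure is the image of $\nu$ under $R_n/A_n$, restricted to $(0,\infty)$. The stated relations are the usual criterion for convergence of such laws after centering (Jacod and Shiryaev~\cite{JS}, Theorem VII.2.9).

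(ii) Necessity follows from (i) and the bound $\gamma_n\le CI_n(A_n)$. Conversely, $t_n^2=\gamma_n+I_n(A_n)$ is bounded away from $0$ and $\infty$ for large $n$. With weights $z/t_n$ and infinite levels, the right-hand side of (\ref{e:main}) tends to $e^{-z^2/2}$.

(iii) Take all levels equal to $u_n$. By (\ref{e:main}), $\liminf|\E e^{izS_n/A_n}|>0$. So by (\ref{e:factor}) the first property is equivalent to
$$\exp\int_{\mathcal D_n}(1-e^{izR_n/A_n})\rmd\nu\to1\qquad\text{for all }z.$$
Since $\nu(\mathcal D_n)$ is bounded, the second property implies this. Conversely, take absolute values and integrate the exponent over $z\in[0,1]$. This gives $\int_{\mathcal D_n}(R_n/A_n)^2\wedge1\rmd\nu\to0$. The last sentence follows from (i) with $\Lambda=0$.
\end{proof}

\subsection{Functional convergence in the max-stable case}

We now return to the setting of~\cite{Kr}. In case (b), with $\alpha\in(1,2)$, put $a_n=n^{1/\alpha}$, $U=\sum_{j\in\mathbb Z}\Theta_j$, $M_0=0$ and
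$$L_n(t)=\Big(\frac{S_{\floor{nt}}-\floor{nt}\E X_0}{a_n},\ \frac{M_{\floor{nt}}}{a_n}\Big),\qquad t\in[0,1].$$
Condition (ii) below is the cluster moment condition of~\cite{Kr}, written in terms of $\Theta$. For this identity, and for the shift argument at the start of the proof, see Planini\'c and Soulier~\cite{PlSo}.

\begin{thm}\label{t:func}
Let $(X_k)$ be a stationary ergodic max-stable sequence with standard Fr\'echet marginals of index $\alpha\in(1,2)$. The following are equivalent.
\begin{itemize}
\item[(i)] The sequence $(S_n-c_n)/a_n$ is tight for some constants $c_n$.
\item[(ii)] $\E U^{\alpha-1}<\infty$.
\item[(iii)] $L_n\dto(V,W)$ in $D([0,1],\mathbb R^2)$ with the weak $M_1$ topology, where $V$ is an $\alpha$--stable L\'evy process and $W$ is an extremal process.
\end{itemize}
\end{thm}

\begin{proof}
Clearly (iii) implies (i).

\emph{(ii) implies (iii).} By (\ref{e:palm}), $\|\phi\|:=\sum_{j\in\mathbb Z}\phi(j)$ is finite $\nu$--almost everywhere. Let $\tau(\phi)$ be the first time at which $\phi$ is maximal, and let $\nu_0$ be the restriction of $\nu$ to $\{\tau=0\}$. Then $\nu$ is the sum of the shifts of $\nu_0$. Hence $\int\phi(0)g(\|\phi\|)\rmd\nu=\int\|\phi\|g(\|\phi\|)\rmd\nu_0$ for $g\ge0$. Together with (\ref{e:palm}) this gives $\nu_0(\|\phi\|>x)=x^{-\alpha}\E U^{\alpha-1}$.

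Let $\sum_i\delta_{(t_i,\phi_i)}$ be a Poisson process with intensity $\mathrm{Leb}\times\nu_0$, $t_i\in[0,1]$, and put
$$V_\epsilon(t)=\sum_{t_i\le t}\|\phi_i\|1_{\{\|\phi_i\|>\epsilon\}},\qquad W(t)=\sup_{t_i\le t}\phi_i(0).$$
Then $W$ is an extremal process. As $\epsilon\to0$, $V_\epsilon-\E V_\epsilon$ converges uniformly in probability to an $\alpha$--stable L\'evy process $V$.

Since $Q_n\le\sum_k\phi(k)\le\|\phi\|$, for all $x>0$ we have
\begin{equation}\label{e:mt}
\int Q_n\,(\|\phi\|\wedge xa_n)\rmd\nu\le n\int\|\phi\|(\|\phi\|\wedge xa_n)\rmd\nu_0=C_0x^{2-\alpha}a_n^2,
\end{equation}
with $C_0$ independent of $x$ and $n$. Thus $I_n(xa_n)\le C_0x^{-\alpha}$, and (\ref{e:B}) and (\ref{e:T}) hold with $A_n=a_n$.

Let $B=\{Q_n>\epsilon a_n\}$ and $\widetilde B=\{\|\phi\|>\epsilon a_n\}\supset B$. By (\ref{e:mt}), $\int_BQ_n\rmd\nu=O(a_n)$. Therefore, uniformly in $m\le n$,
$$0\le\E(S_m-S_m^G)-\int_BR_m\rmd\nu=\sum_{k\le m}\int_0^\infty F(e^{\beta_k}-1-\beta_k)\rmd u\le C\delta_n\int_BQ_n\rmd\nu=o(a_n).$$
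Lemma~\ref{l:big} now shows that, uniformly in $m\le n$,
$$S_m-m\E X_0=\int_{\widetilde B}R_m\rmd(\Pi-\nu)+(S_m^G-\E S_m^G)-\int_{\widetilde B\cap G}R_m\rmd(\Pi-\nu)+o_P(a_n).$$
By (\ref{e:nw}), (\ref{e:var}) and (\ref{e:mt}), for large $n$ the second and third terms each have mean maximal square at most $4C_0\epsilon^{2-\alpha}a_n^2$.

For the first term, sum over the shifts of $\nu_0$ and use homogeneity. For $m\le n$ this gives
\begin{multline}\label{e:L1}
\frac1{a_n}\int_{\widetilde B}\big|R_m-\|\phi\|1_{\{1\le\tau\le m\}}\big|\rmd\nu\\
\le\int_{\{\|\phi\|>\epsilon\}}\sum_{j\in\mathbb Z}\Big[2\phi(j)\Big(\frac{|j|}n\wedge1\Big)+\phi(j)-\frac{\psi(a_n\phi(j))}{a_n}\Big]\rmd\nu_0.
\end{multline}
The right-hand side tends to $0$ by dominated convergence, because $\alpha>1$ and $\psi(y)/y\to1$ as $y\to\infty$.

Let $M_m^\circ\le M_m$ be the supremum of $\phi(\tau)$ over the shocks with $1\le\tau\le m$. By (\ref{e:palm}), for $x>0$,
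$$\PP(M_m-M_m^\circ>xa_n)\le\sum_{k\le m}\nu\big(\phi(k)>xa_n,\ \tau\notin[1,m]\big)\le x^{-\alpha}\E\Big(\frac{|\tau(\Theta)|}n\wedge1\Big)\to0.$$
By homogeneity, the sequence $a_n^{-1}\big(\int_{\widetilde B}\|\phi\|1_{\{1\le\tau\le m\}}\rmd\Pi,\ M_m^\circ\big)$, $m\le n$, has exactly the law of $(V_\epsilon,W)(m/n)$, $m\le n$. Hence
$$a_n^{-1}\Big(\int_{\widetilde B}R_{\floor{nt}}\rmd\Pi,\ M_{\floor{nt}}\Big)\dto(V_\epsilon,W)$$
in finite-dimensional distributions. Both coordinates are nondecreasing, so the convergence holds in the weak $M_1$ topology. By (\ref{e:L1}), the mean of the first coordinate converges uniformly to the linear function $\E V_\epsilon$. Subtract it and let $\epsilon\to0$. The converging together theorem gives (iii).

\emph{(i) implies (ii).} By Theorem~\ref{t:main}, (\ref{e:B}) holds with $A_n=a_n$. Let $y_k$ be the random solution $y$ of
$$\sum_{j=1-k}^{n-k}\psi(y\Theta_j)=a_n.$$
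By (\ref{e:palm}) and Lemma~\ref{l:thin}, $\PP(y_k<2)\le2^\alpha\nu(\phi(k)>2,\ R_n>a_n)\to0$ uniformly in $k$. Convexity gives $\psi(y)\ge y\psi(1)$ for $y\ge1$. So for some $c>0$ depending only on $\alpha$,
\begin{align*}
a_n\nu(R_n>a_n)&\ge\int R_n(\phi/2)1_{\{R_n(\phi/2)\le a_n<R_n(\phi)\}}\rmd\nu\\
&=\sum_k\E\int_{y_k}^{2y_k}\psi(y/2)\,\alpha y^{-\alpha-1}\rmd y\ \ge\ c\sum_k\E\big[y_k^{1-\alpha}1_{\{y_k\ge2\}}\big].
\end{align*}
Let $U_J=\sum_{|j|\le J}\Theta_j$. Since $\psi(y)\ge y-\E X_0$, for $J<k\le n-J$ we have $y_k\le(a_n+(2J+1)\E X_0)/U_J$. It follows that
$$\liminf_{n\to\infty}\nu(R_n>a_n)\ge c\,\E U_J^{\alpha-1}.$$
The left-hand side is finite by (\ref{e:B}). Let $J\to\infty$.
\end{proof}

\section{Examples}\label{s:ex}

The first example shows what can happen when the cluster moment condition fails. The second treats a standard model of extreme value theory beyond the range of summable dependence. The last two show that Corollary~\ref{c:main}(i) is sharp.

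\begin{ex}(Moving maxima)
Let $(Z_j)$ be i.i.d.\ standard Fr\'echet with index $\alpha$, and let
$$X_k=\sup_{j\ge0}d_jZ_{k-j},\qquad d_j=d_0(1+j)^{-b},\qquad\sum_{j\ge0}d_j^\alpha=1,$$
where $0<b<1$ and $1<\alpha b<2$. Put $d_j=0$ for $j<0$. The shocks are $yd_{\cdot-j}$, with intensity $\alpha y^{-\alpha-1}\mathrm dy$ for each $j\in\mathbb Z$. The sequence is mixing, so Condition~\ref{c:stand}(b) holds. Put $\kappa=\int_0^\infty\psi(d_0s^{-b})\rmd s<\infty$ and $A_n=\kappa n^{1/(\alpha b)}$.

Comparison of the sum $R_n$ with an integral gives
$$R_n(yd_{\cdot-j})/A_n\le(yn^{-1/\alpha})^{1/b}.$$
Fix $\delta>0$. Since $n^{1/(\alpha b)}=o(n)$, the two sides are asymptotically equal when $1\le j\le(1-\delta)n$ and $yn^{-1/\alpha}$ stays in a compact subset of $(0,\infty)$. For $j<-\delta n$ we use $R_n\le n\psi(yd_{|j|})$ and $\psi(y)\le yF(y)$. These shocks contribute to $I_n(A_n)$ at most
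$$\sum_{l>\delta n}d_l^\alpha\int_0^\infty\big((n\psi(y))^2\wedge1\big)\,\alpha y^{-\alpha-1}\rmd y\le C(\delta n)^{1-\alpha b}\log n\to0.$$
Also, the shocks with $j\le0$ that exceed $xn^{1/\alpha}$ on $[1,n]$ have total intensity $O(1/n)$ for each $x>0$.

Hence (\ref{e:B}), (\ref{e:T}) and (\ref{e:nog}) hold. Away from the origin, the image of $\nu$ under $(R_n/A_n,\ n^{-1/\alpha}\max_k\phi(k))$ converges to the image of $\alpha x^{-\alpha-1}\mathrm dx$ under $x\mapsto(x^{1/b},d_0x)$. By Theorem~\ref{t:main}, for suitable $c_n$,
$$\Big(\frac{S_n-c_n}{A_n},\ \frac{M_n}{n^{1/\alpha}}\Big)\dto\big(\Xi,\ d_0\Gamma_1^{-1/\alpha}\big).$$
Here $(\Gamma_i)$ are the arrival times of a unit Poisson process, and $\Xi$ is the compensated sum of the points $\Gamma_i^{-1/(\alpha b)}$. The limit of the sums is stable with index $\alpha b<\alpha$, and it is not independent of the limit of the maxima. This happens even for $\alpha>2$, when the variance is finite. The same index appears for bounded functions of moving averages in Surgailis~\cite{Su}.
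\end{ex}

\begin{ex}(Brown--Resnick sequences)
Let $(Z_k)$ be a centered Gaussian sequence with stationary increments and variogram
$$\sigma^2(k)=\Var(Z_k-Z_0)=c\log(1+|k|)+O(1),\qquad0<c<8.$$
The Brown--Resnick sequence $(Y_k)$ has shocks
\begin{equation}\label{e:BR}
\phi(k)=\exp\big(h+Z_k-\tfrac12\Var Z_k\big),\qquad\text{with intensity }\mu=e^{-h}\mathrm dh\times\PP.
\end{equation}
It is stationary and max-stable, and its law depends only on the variogram (Kabluchko et al.~\cite{KSH}, Theorem 2). Fix $u>0$ and let $X_k=1_{\{Y_k>u\}}$. We show that
\begin{equation}\label{e:half}
\frac{S_n-\E S_n}{\sqrt{\Var S_n}}\dto N\big(0,\tfrac12\big).
\end{equation}
For $c>8$ the covariances are summable, and Newman's theorem~\cite{Ne} gives the limit $N(0,1)$.

Let $N_n(\phi)=\#\{k:\phi(k)>1\}$, and let $\Phi$ be the standard normal distribution function. Then
$$r_k:=\mu(\phi(0)>1,\ \phi(k)>1)=2\Phi(-\sigma(k)/2)\asymp k^{-c/8}(\log k)^{-1/2}.$$
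So Condition~\ref{c:stand}(a) holds for $(X_k)$. With $\ell=\frac c2\log n$,
$$s_n^2:=\int N_n^2\rmd\mu=\sum_{k,l=1}^nr_{k-l}\asymp n^2e^{-\ell/4}\ell^{-1/2}.$$
For each $n$ we replace $Z_k$ in (\ref{e:BR}) by $Z_k-n^{-1}\sum_{j=1}^nZ_j$, which does not change the variogram. Then, uniformly in $k,l\in[1,n]$,
\begin{equation}\label{e:cov}
C_{kl}:=\Cov(Z_k,Z_l)=\frac c2\log\frac n{1+|k-l|}+O(1).
\end{equation}

Consider the probability measure $\mu_n=s_n^{-2}N_n^2\,\mu$. It is the mixture, with weights $r_{k-l}/s_n^2$, of the laws $\mu(\,\cdot\mid\phi(k)>1,\ \phi(l)>1)$. The pairs with $|k-l|\le\delta n$ have asymptotic weight $O(\delta^{1-c/8})$.

Take a pair with $|k-l|>\delta n$, so that $v:=\sigma^2(k-l)=2\ell+O(1)$. By the Cameron--Martin formula, conditionally on $\phi(k)>1$ we can write
$$h=\mathcal E-Z_k'-\tfrac12C_{kk},\qquad\log\phi(l)=\mathcal E+\Delta-\tfrac v2,\qquad\Delta=Z_l'-Z_k',$$
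where $Z'$ is a copy of $Z$ and $\mathcal E$ is an independent standard exponential variable. By (\ref{e:cov}), $-Z_k'=(\frac12+O(1/\ell))\Delta+\zeta$, where $\zeta$ is centered Gaussian with variance $\ell/2+O(1)$ and independent of $(\mathcal E,\Delta)$. Now condition also on $\phi(l)>1$. The variable $\Delta-v/2$ then has density proportional to $e^{-|x|/2-x^2/(2v)}$, so both it and $\mathcal E$ are tight. Hence $h=\zeta+O_P(1)$, uniformly over such pairs. Letting $\delta\to0$, we conclude that
\begin{equation}\label{e:h}
h/\sqrt\ell\dto N(0,\tfrac12)\qquad\text{under }\mu_n.
\end{equation}

For $\epsilon,K>0$ we have
$$\mu_n(h>\epsilon\sqrt\ell,\ N_n\le Ks_n)\le K^2\mu(h>\epsilon\sqrt\ell)=K^2e^{-\epsilon\sqrt\ell}\to0.$$
For negative $h$ we use $1_{\{x>1\}}\le\sqrt x$. For $|k-l|>\delta n$,
\begin{align*}
\int_{\{h<-\epsilon\sqrt\ell\}}1_{\{\phi(k)>1,\ \phi(l)>1\}}N_n\rmd\mu&\le Ce^{-\epsilon\sqrt\ell/2}e^{-3\ell/8}\sum_{j=1}^ne^{(C_{jk}+C_{jl}+C_{kl})/4}\\
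&\le Cne^{-\epsilon\sqrt\ell/2}e^{-3\ell/8}.
\end{align*}
The last step uses $c<8$ and the fact that $j$ is at distance at least $\delta n/2$ from $k$ or from $l$. The sum of these bounds over $k$ and $l$ is $o(s_n^3)$. By Markov's inequality, and letting $\delta\to0$, we get $\mu_n(h<-\epsilon\sqrt\ell,\ N_n>s_n/K)\to0$.

Together with (\ref{e:h}), these two estimates show that the law of $N_n/s_n$ under $\mu_n$ converges on $[0,\infty]$ to $\frac12\delta_0+\frac12\delta_\infty$. Therefore, for every $x>0$,
\begin{equation}\label{e:BRlim}
\mu(N_n>xs_n)\to0,\qquad\int\Big(\frac{N_n}{s_n}\wedge x\Big)^2\rmd\mu\to\frac12.
\end{equation}

Put $\lambda=1/u$. The shocks of $(X_k)$ are the indicators $1_{\{\phi(\cdot)>u\}}$. By homogeneity, the distribution of $R_n$ on $(0,\infty)$ under $\nu$ is that of $e^{-\lambda}N_n$ under $\lambda\mu$. Since $r_k\to0$ and $s_n^2/n\to\infty$, we have $\sum_{k,l}r_{k-l}^2=o(s_n^2)$. Thus
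$$A_n^2:=\Var S_n=e^{-2\lambda}\sum_{k,l}(e^{\lambda r_{k-l}}-1)\sim\lambda e^{-2\lambda}s_n^2.$$
By (\ref{e:BRlim}), $\nu(R_n>xA_n)\to0$ for all $x>0$, and $I_n(A_n)\to\frac12$.

Let $r_{kl}^G\le\lambda r_{k-l}$ be the intensity of the shocks in $G$ that cover both $k$ and $l$. The functions $\beta_k$ are constant on $(0,1)$, and their values there tend to $0$ uniformly in $k$. Hence
$$A_n^2\gamma_n=e^{-2\lambda}\sum_{k,l}\big[e^{\beta_k+\beta_l}(e^{r_{kl}^G}-1)-r_{kl}^G\big]=o(s_n^2).$$
Corollary~\ref{c:main}(i) gives the limit $N(0,\frac12)$ under some centering. The left-hand side of (\ref{e:half}) is bounded in $L^2$, so all its limit points have mean zero, and (\ref{e:half}) follows. The missing half of the variance comes from shocks which, with probability tending to one, do not occur.
\end{ex}

\begin{ex}(Random coverings)
We construct one mixing $\{0,1\}$--valued sequence whose normalized sums have, as a subsequential limit, every infinitely divisible law with L\'evy measure on $(0,\infty)$. The construction follows that of Doeblin's universal laws.

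List the finitely supported measures on $(0,\infty)$ with rational atoms and masses as $\Lambda_1,\Lambda_2,\dots$, each appearing infinitely often. The shocks of stage $i$ are the indicators of the integer intervals $[j,j+\lceil xn_i^{2/3}\rceil)$, with intensity $\Lambda_i(\mathrm dx)/n_i$ for each $j\in\mathbb Z$. We can let $n_i$ grow so fast that the following hold.
\begin{itemize}
\item The total intensity $\lambda$ of the intervals covering $0$ is finite. Then the sequence is mixing and satisfies Condition~\ref{c:stand}(a).
\item The stages before $i$ contribute $o(n_i^{4/3})$ to $\int R_{n_i}^2\rmd\nu$. Indeed, they contribute at most $n_i$ times a constant fixed by those stages.
\item The intervals of stages after $i$ that meet $[1,n_i]$ have total intensity $o(1)$.
\end{itemize}

Take $A_n=e^{-\lambda}n^{2/3}$, and let $n=n_i$ run through the indices for which $\Lambda_i$ equals a fixed $\Lambda$. The distribution of $R_n/A_n$ over the intervals of stage $i$ that meet $[1,n]$ converges weakly to $\Lambda$. So (\ref{e:B}) and (\ref{e:nog}) hold. By Corollary~\ref{c:main}(i), every translate of the compound Poisson law with L\'evy measure $\Lambda$ is a subsequential limit. These laws are dense in the class in question, and the set of subsequential limits is weakly closed. This proves the claim.
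\end{ex}

\begin{ex}(The restriction on the lower tail)
We construct a bounded mixing max-infinitely divisible sequence with a subsequential limit law that is not infinitely divisible. For $i\ge1$ and $j\in\mathbb Z$, let the shock $2^{-i}1_{[j,j+n_i)}$ have intensity $1/n_i$, where $n_i$ grows rapidly. For each $u>0$ we have $r_k(u)=0$ for large $k$, so $(X_k)$ is mixing. It satisfies neither (a) nor (b) of Condition~\ref{c:stand}.

Take $n=n_i$. Let $Y_k$ be the maximum at time $k$ over the stages before $i$. This sequence is $n_{i-1}$--dependent, and $\PP(Y_k=0)=e^{1-i}$. Let $\mathcal V$ be the set of $k\in[1,n]$ not covered at stage $i$. With probability tending to one, the maximum over the stages after $i$ is constant on $[1,n]$. Its value is $2^{-i}\Xi$, where $\Xi\le1/2$ has a law that does not depend on $i$. On that event
$$S_n=\sum_{k=1}^n(Y_k\vee2^{-i})-2^{-i}(1-\Xi)\,\#\{k\in\mathcal V:Y_k=0\}.$$
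The first sum has variance $O(nn_{i-1})$. Given $\mathcal V$, the count has mean $e^{1-i}|\mathcal V|$ and variance $O(nn_{i-1})$. So if $n_i$ grows fast enough, then with $A_n=2^{-i}e^{1-i}n$ and suitable $c_n$,
$$(S_n-c_n)/A_n\dto-(1-\Xi)\,\Upsilon.$$
Here $\Upsilon$ is independent of $\Xi$, and is the length of the part of $[0,1]$ left uncovered by a unit rate Poisson system of unit intervals. The limit is bounded and nondegenerate, and hence it is not infinitely divisible.
\end{ex}

\end{document}
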